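# Local dependence measures at low frequency: lower bounds, optimal estimation and the value of high-frequency returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Leeuwenkamp (2023) introduce two local dependence measures, $\iota$ and $\delta$, and advise sampling as finely as possible even when a longer horizon is of interest. We determine, up to constants, how much this can improve estimation. Returns are i.i.d. with continuous margins and correlation bounded away from $\pm1$, the quantile levels are fixed, and the aggregated returns satisfy two slope conditions.

Suppose that $n$ periods are each split into $m$ observed subperiods. The original estimator uses the $n$ aggregated returns and has worst-case error of order $n^{-1/2}$. With bounded fourth moments and bounded densities, the minimax error has order $(nm)^{-1/2}$. Without the density bound it has order $(n+m)^{-1/2}$, and higher moments do not help. In that class, for $m\le n$, no use of the extra data improves the original rate. The obstruction does not affect Kendall's tau, which remains estimable at rate $(nm)^{-1/2}$.

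We obtain the minimax rate for every moment order $r>2$ and every horizon, including horizons longer than the sample. One estimator without tuning parameters attains all of these rates.

***JEL***: C14, C58, G17

***AMS 2020 subject classification***: 60F05, 62C20, 62G05, 62H20, 91G70

## 1 Introduction

Portfolios are held for hours or days, while prices are recorded every few minutes. The dependence that matters to the holder is thus the dependence between sums of many observed returns. It can be estimated from the few observed sums or from the many individual returns. In this paper we ask how much better the second approach can be.

Hu and Leeuwenkamp (2023) construct the measures $\iota$ and $\delta$ from the copula and the CoVaR. They estimate them with the empirical beta copula, on five-minute returns and on returns aggregated up to one hour. Their conclusion recommends the finest available data whatever the horizon of interest. Their asymptotic theory, however, treats one frequency at a time and does not say what this recommendation gains.

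For the CoVaR itself, the gain is at most a constant factor. Finer sampling does not reveal the drift (Merton, 1980), and a drift too small to detect in $n$ periods moves the CoVaR by about $n^{-1/2}$ standard deviations. In contrast, $\iota$ and $\delta$ are invariant to location and scale. A large gain is therefore conceivable for these measures.

The closest earlier work concerns aggregate insurance claims. Pitts (1994) studies plug-in estimators when the law of the number of summands is fixed. Krätschmer and Zähle (2011) and Lauer and Zähle (2015) let the number of summands grow in proportion to the sample size, and the latter use the same estimator as we do. Their targets are univariate risk measures, for which the error in the mean dominates. That term cancels in our problem.

The estimator is also the $m$-out-of-$N$ bootstrap (Bickel et al., 1997). Lattice terms in the normal approximation go back to Esseen (1945), and Singh (1981) showed that the bootstrap does not reproduce them. Our lattice bound is related, but it holds for all estimators, for continuous margins and for a rank-based target. In finance, Breymann et al. (2003) compare copulas across frequencies empirically, and Papagiannouli (2019) gives minimax rates for the diffusive covariance of a Lévy process. To our knowledge, minimax rates for the copula of aggregated returns have not been determined.

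Our contribution is to find these rates for $\iota$, $\delta$ and the whole copula, under the assumptions of Section 4. There are two obstacles. The first is rare co-jumps, and four moments remove it. The second arises when one return lies close to a grid. The unknown drift then enters the copula despite location invariance, and no moment condition removes it. Under four moments, we also show that Kendall's tau escapes this second obstacle.

Section 2 recalls the measures. Section 3 gives the estimators and a test case, and Section 4 the assumptions on the data. Section 5 states the results and Section 6 concludes. The proofs are in the Appendix.

## 2 Theory

### 2.1 Copulas and the CoVaR

Fix $\alpha,\beta\in(0,1)$. Let $Q$ be a law on $\mathbb R^2$ with copula $C$, and let $q$ be the quantile function of its second margin. For discrete $Q$ we use the checkerboard copula, obtained by bilinear interpolation.

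Let $\omega$ be the largest solution of $C(\alpha,\omega)=\alpha\beta$. The lower-tail CoVaR is $q(\omega)$. By the Fréchet–Hoeffding bounds, $\omega\in[a,b]$, where
$$a=\alpha\beta,\qquad b=1-\alpha(1-\beta).$$

For a signed measure $\nu$, put $\|\nu\|=\sup_{x\in\mathbb R^2}|\nu((-\infty,x])|$. Let $d(Q',Q)$ be the infimum of $\|Q''-Q\|$ over all translates $Q''$ of $Q'$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha,\beta$ and the parameters $\kappa,r,K$ introduced below.

### 2.2 Dependence measures

#### 2.2.1 Definitions

**Definition 2.1** (Hu and Leeuwenkamp, 2023). With the convention $0/0=0$, put
$$\Psi_q(v)=\begin{cases}\dfrac{q(\beta)-q(v)}{q(\beta)-q(a)},&a\le v\le\beta,\\[3mm]\dfrac{q(\beta)-q(v)}{q(b)-q(\beta)},&\beta<v\le b.\end{cases}$$
Then $\iota(Q)=\Psi_{\mathrm{id}}(\omega)$ and $\delta(Q)=\Psi_q(\omega)$.

These are the lower-tail versions. The upper-tail versions are handled by changing the signs of both returns and using the levels $1-\alpha,1-\beta$.

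As with any quantile, a rate of estimation requires control of slopes.

**Definition 2.2.** Fix $\kappa>0$. A law $Q$ with continuous margins is *regular* if:

- **(R1)** $|C(\alpha,v)-\alpha\beta|\ge\kappa|v-\omega|$ for all $v\in[0,1]$.
- **(R2)** For some $\sigma>0$, all difference quotients of $q$ on $[a/2,(1+b)/2]$ lie in $[\kappa\sigma,\sigma]$.

#### 2.2.2 Properties

**Proposition 2.3.** *Let $Q$ have continuous margins, and let $Q'$ be any law, with copula $C'$.*

1. *We have $\|C'-C\|_\infty\le3d(Q',Q)$.*
2. *If $Q$ is regular, then $|\theta(Q')-\theta(Q)|\lesssim d(Q',Q)$ for $\theta\in\{\iota,\delta\}$.*
3. *If $Q$ is regular and $Q'$ has the same second margin, then $|\theta(Q')-\theta(Q)|\gtrsim|C'(\alpha,\omega)-\alpha\beta|$ for $\theta\in\{\iota,\delta\}$.*
4. *If $C(\alpha,\cdot)$ is concave, then (R1) holds for every $\kappa\le\alpha(1-\beta)$.*

Property 4 applies whenever the first coordinate is stochastically increasing in the second.

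## 3 Methodology

### 3.1 Estimation

We observe i.i.d. log returns $Z_i=(X_i,Y_i)$, $1\le i\le N$, with law $P$. The return $(S,T)$ over $m$ consecutive intervals has law $P^{*m}$. Our targets are $\iota(P^{*m})$, $\delta(P^{*m})$ and the copula of $P^{*m}$.

The *aggregated estimator* is that of Hu and Leeuwenkamp. For $m\le N$, it forms $n=\lfloor N/m\rfloor$ disjoint block sums. It then uses their empirical beta copula (Segers et al., 2017) and their empirical quantiles.

The *convolution estimator* evaluates the target at $\hat P^{*m}$, where $\hat P$ is the empirical law of all $N$ returns. This is the law of a sum of $m$ returns drawn from the sample with replacement. It has no tuning parameter and is also defined for $m>N$.

### 3.2 Test case

The effect of co-jumps is already visible in the design of Hu and Leeuwenkamp. Take $N=2310$ five-minute returns, the hourly horizon $m=12$, and $\alpha=\beta=0.01$.

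Let $P_0$ be the standard bivariate normal law, so that $\iota(P_0^{*12})=0$. Let $P_1$ add an independent jump $(-20,-20)$ with probability $10^{-5}$. The margins of $P_1$ have kurtosis below 5.

Under $P_1$, an hour contains a jump with probability between $1.19\cdot10^{-4}$ and $1.2\cdot10^{-4}$. For $y=-4\sqrt{12}$, this gives
$$v:=\mathbb P(T\le y)\le\Phi(-4)+1.2\cdot10^{-4}<1.52\cdot10^{-4},$$
$$C(\alpha,v)\ge\mathbb P(S\le y,T\le y)\ge1.19\cdot10^{-4}\,\Phi(1.77)^2>\alpha\beta .$$
Hence $\omega<v$ and $\iota(P_1^{*12})>0.99$.

The two samples can be coupled to agree with probability at least $1-0.0231$. Under one of the two laws, therefore, any estimator of the hourly $\iota$ errs by more than $0.49$ with probability above $0.48$, even if it uses every five-minute return.

## 4 Data

We consider two classes of return distributions. Standardizing a law means giving each coordinate mean zero and variance one.

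**Definition 4.1.** Let $r\ge2$ and $K\ge2$. The class $\mathcal P_r$ consists of the laws with continuous margins and finite variances whose standardization satisfies
$$\mathbb E|Z|^r\le K,\qquad|\operatorname{Corr}(X,Y)|\le1-1/K.$$
The subclass $\mathcal P_r^{\rm den}$ also requires the standardized law to have joint and marginal densities bounded by $K$.

These conditions concern returns at the frequency actually sampled. For $\theta\in\{\iota,\delta\}$, the minimax risk over a class $\mathcal P$ is
$$R_\theta(\mathcal P)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P:\ P^{*m}\text{ regular}}\mathbb E_P\big|\hat\theta(Z_1,\dots,Z_N)-\theta(P^{*m})\big| .$$
For the target $\theta=C$, the loss is the supremum norm and regularity is not imposed.

## 5 Results

Define
$$s=\frac{\min(m,N^{2/r})^{(1-r/4)_+}}{\sqrt N},\qquad \ell=\min\Big(\sqrt{\frac mN},\ \frac1{\sqrt m}\Big).$$
The term $s$ is the cost of co-jumps, and $\ell$ is the cost of being near a lattice.

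All lower bounds below assume $K\ge K_0(r)$ and $\kappa\le\kappa_0(\alpha,\beta)$, for suitable positive constants $K_0$ and $\kappa_0$. The upper bounds hold for every $K$ and $\kappa$.

**Theorem 5.1.** *Let $r>2$ and $\theta\in\{\iota,\delta,C\}$. Uniformly in $N\ge1$ and $m\ge1$,*
$$R_\theta(\mathcal P_r^{\rm den})\asymp s,\qquad R_\theta(\mathcal P_r)\asymp s+\ell .$$
*The convolution estimator attains both rates.*

The next result gives the benchmark for these rates.

**Proposition 5.2.** *Let $m\le N$, $n=\lfloor N/m\rfloor$ and $\theta\in\{\iota,\delta,C\}$.*

1. *The aggregated estimator has expected error $\lesssim n^{-1/2}$ for every $P$ with continuous margins, provided $P^{*m}$ is regular when $\theta\ne C$.*
2. *For every $r\ge2$, any estimator using only the block sums has worst-case risk $\gtrsim n^{-1/2}$ over $\mathcal P_r^{\rm den}$.*
3. *With two moments, $R_\theta(\mathcal P_2^{\rm den})\asymp R_\theta(\mathcal P_2)\asymp n^{-1/2}$.*

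Write $N=nm$ and call $R_\theta^{-2}$ the effective sample size. Aggregated data are worth $n$ observations. The full data are worth the following, up to constants.

| Moment order | Density bound | Effective sample size |
|---|---|---|
| $r=2$ | either | $n$ |
| $2<r<4$ | yes | $\max\{nm^{r/2-1},\,N^{2-4/r}\}$ |
| $2<r<4$ | no | the smaller of $n+m$ and the line above |
| $r\ge4$ | yes | $nm$ |
| $r\ge4$ | no | $n+m$ |

Thus, under four moments, dropping the density bound turns the product $nm$ into the sum $n+m$. For $m\le n$, the aggregated estimator is rate optimal on $\mathcal P_r$ for every $r\ge2$.

For a fixed sample, the difficulty is not monotone in the horizon. On $\mathcal P_4$ the risk has order $N^{-1/2}$ at $m=1$ and again for $m\ge N$. In between, it peaks at order $N^{-1/4}$ when $m\asymp\sqrt N$.

The laws behind $\ell$ are increments of a linearly coupled jump diffusion: $Y$ is Brownian, and $X$ is a Poisson count plus a small multiple of $Y$. The values of $S$ form clusters of mass about $m^{-1/2}$, and within a cluster they are ordered by $T$. The local dependence is determined by the fraction of one cluster that lies below the $\alpha$-quantile of $S$. This fraction depends on the Poisson intensity, which is the drift of $X$.

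A global rank measure can avoid this loss.

**Theorem 5.3.** *Let $\tau_m$ be Kendall's tau of $P^{*m}$. For all $N,m\ge1$ there is an estimator $\hat\tau$ with*
$$\sup_{P\in\mathcal P_4}\mathbb E|\hat\tau-\tau_m|\lesssim N^{-1/2}.$$

At $m\asymp\sqrt N$, the same data and the same class therefore allow the rate $N^{-1/2}$ for Kendall's tau, but only $N^{-1/4}$ for $\iota$ and $\delta$.

## 6 Conclusion

For i.i.d. returns and fixed levels, we have determined how far finer sampling can improve the estimator of Hu and Leeuwenkamp on the classes of Section 4. With four moments and bounded densities, a high-frequency return is worth as much as a low-frequency one, up to a constant. With only two moments, or with no density bound and $m\le n$, the worst-case rate does not improve.

These are worst-case statements, and the least favourable laws depend on $m$ and $N$. We have not treated serial dependence or tracked how the constants depend on $\alpha$ and $\beta$. The test case shows that the levels matter greatly at realistic sample sizes.

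## 7 Appendix

### 7.1 Cited inequalities

The implied constants in this list are universal.

- **(F1)** The empirical law $\hat Q$ of $k$ i.i.d. draws from any law $Q$ on $\mathbb R^2$ satisfies $\mathbb E\|\hat Q-Q\|\lesssim k^{-1/2}$ (Kiefer, 1961).
- **(F2)** For a real random variable $\xi$ and $h>0$, $\sup_x\mathbb P(x\le\xi\le x+h)\lesssim h\int_{-1/h}^{1/h}|\mathbb Ee^{iu\xi}|\,du$ (Esseen, 1968).
- **(F3)** For independent centred real $\xi_i$ and $1\le p\le2$, $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ (von Bahr and Esseen, 1965).
- **(F4)** Let $\xi_i$ be independent centred vectors in $\mathbb R^2$ whose sum has identity covariance. On convex Borel sets, the law of the sum differs from the standard normal law by $\lesssim\sum\mathbb E|\xi_i|^3$ (Raič, 2019, Theorem 1.1).
- **(F5)** If two laws of the data have Kullback–Leibler divergence at most 1, then under one of them any estimator has expected error at least $1/7$ of the distance between the two targets. This is Le Cam's two-point bound combined with Pinsker's inequality (see Tsybakov, 2009, Chapter 2).

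### 7.2 Proof of Proposition 2.3

Translation changes none of the targets. For 1 and 2 it thus suffices to prove the bounds with $\eta=\|Q'-Q\|$ in place of $d$.

1\. Let $F,G$ and $F',G'$ be the marginal distribution functions. Every point of $(0,1)^2$ has the form $(F(x),G(y))$. Copulas are 1-Lipschitz in each argument, so
$$|C'(F(x),G(y))-C(F(x),G(y))|\le2\eta+|C'(F'(x),G'(y))-C(F(x),G(y))|\le3\eta .$$

2\. By (R1), $\kappa|\omega'-\omega|\le|C(\alpha,\omega')-C'(\alpha,\omega')|\le3\eta$. By (R2), $\Psi_q$ is bi-Lipschitz on $[a,b]$, and so is $\Psi_{\rm id}$. This proves the claim for $\iota$.

Since $|\delta|\le1$, we may assume that $\eta$ is below a small constant. From $q(v-\eta)\le q'(v)\le q(v+\eta)$ we get $|q'-q|\le\sigma\eta$ on $[a,b]$. The numerators in $\Psi_q$ are at most $\sigma$ in absolute value, and the denominators are $\gtrsim\sigma$. Hence $\sup|\Psi_{q'}-\Psi_q|\lesssim\eta$, which proves the claim for $\delta$.

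3\. Here $q'=q$, and $|\omega'-\omega|\ge|C'(\alpha,\omega)-C'(\alpha,\omega')|=|C'(\alpha,\omega)-\alpha\beta|$. Now use the bi-Lipschitz property.

4\. By concavity, every chord of $C(\alpha,\cdot)$ with an endpoint at $\omega$ has slope at least that of the chord from $\omega$ to 1. That slope is $\alpha(1-\beta)/(1-\omega)$. ∎

### 7.3 Proof of the lower bounds in Theorem 5.1

We construct pairs $P_0,P_1$ in the relevant class with the same second margin, regular $m$-fold convolutions, and $N\,\mathrm{KL}(P_1\|P_0)\le1$. Write $C_j$ and $\omega_j$ for the quantities belonging to $P_j^{*m}$. By (F5) and Proposition 2.3(3), all three risks are then $\gtrsim\Gamma$, where
$$\Gamma=|C_1(\alpha,\omega_0)-\alpha\beta| .$$

#### 7.3.1 Co-jumps

This construction works for every $r\ge2$. Put $L=\min(m^{1/2},N^{1/r})$ if $r\le4$, and $L=1$ otherwise. Put
$$p=\tfrac14L^{-r},\qquad\vartheta_1=\tfrac12\sqrt{p/N}.$$
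Since $L^r\le N$, we have $\vartheta_1\le p\le1/4$.

For $0\le\vartheta\le\vartheta_1$, let $Z=W-L\xi$. Here $W$ is standard bivariate normal, and $\xi$ is independent of $W$ and takes the values $(1,1),(1,0),(0,1),(0,0)$ with probabilities
$$p+\vartheta,\qquad p-\vartheta,\qquad p-\vartheta,\qquad1-3p+\vartheta .$$
Let $P_0$ and $P_1$ correspond to $\vartheta=0$ and $\vartheta=\vartheta_1$. The margins do not depend on $\vartheta$. The divergence is at most the $\chi^2$-divergence between the two laws of $\xi$, which is at most $4\vartheta_1^2/p=1/N$.

*Membership.* The variances lie in $[1,3/2]$, and the correlation is at most $1/2$ in absolute value. Each coordinate of $L\xi$ has $r$th moment $1/2$. All densities are bounded because of $W$. Thus both laws lie in $\mathcal P_r^{\rm den}$ for $K\ge K_0(r)$.

*Regularity.* After centring and division by $\sqrt m$, the vector $(S,T)$ is a standard normal vector plus an independent centred vector $J$ with $\mathbb E|J|^2\le1$. Since $\mathbb P(|J|\le2)\ge3/4$, its density satisfies
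$$f(z)\ge\frac3{8\pi}e^{-(|z|+2)^2/2}.\tag{1}$$
Its marginal densities are at most 1. By Chebyshev's inequality, its marginal quantiles are uniformly bounded on compact sets of levels in $(0,1)$.

These facts give (R2), with $\sigma\asymp\sqrt m$. Let $x$ be the $\alpha$-quantile of $S$. The same facts give
$$\partial_vC(\alpha,v)=\mathbb P(S\le x\mid T=q(v))\ge c(\alpha,\beta)>0\quad\text{on }[a/2,(1+b)/2].$$
Since $\omega\in[a,b]$ and $C(\alpha,\cdot)$ is nondecreasing, (R1) follows for $\kappa\le\kappa_0(\alpha,\beta)$.

*Separation.* Put $y=q(\omega_0)$. Let $(S',T')$ be $(S,T)$ with the jump term of the last summand removed. Differentiating the product law of the $m$ jump terms gives
$$\frac{\partial}{\partial\vartheta}\mathbb P(S\le x,\,T\le y)=m\,\mathbb P(x<S'\le x+L,\ y<T'\le y+L).$$
Bound (1) also holds for $(S',T')$ after centring and division by $\sqrt m$. The mean of $(S',T')$ is within distance 1 of the mean of $(S,T)$. As $L\le\sqrt m$, the square on the right lies within $O(\sqrt m)$ of that mean, so its probability is $\gtrsim L^2/m$. Integrating over $\vartheta$ yields
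$$\Gamma\gtrsim L^2\vartheta_1=s/4 .$$

#### 7.3.2 Returns near a lattice

For bounded $m$ we have $\ell\lesssim N^{-1/2}\le s$. We may therefore assume that $m$ exceeds a constant depending on $\alpha$.

Let $Y$ be standard normal, let $\xi$ be an independent Poisson variable with mean $\lambda/m$, and put
$$X=\xi+\varepsilon Y,\qquad0<\varepsilon\le\tfrac12 .$$
Then $S=\Pi+\varepsilon T$, where $\Pi$ is Poisson with mean $\lambda$ and independent of $T$.

Write $p_\lambda(k)=\mathbb P(\Pi=k)$ and $F(\lambda)=\mathbb P(\Pi<m)$, so that $F'(\lambda)=-p_\lambda(m-1)$. Let $P_0$ and $P_1$ correspond to $\lambda_0$ and $\lambda_1$, with the same $\varepsilon$, where
$$F(\lambda_0)=\alpha,\qquad\lambda_1=\lambda_0+h,\qquad h=\frac\beta4\min\Big(1,\frac m{\sqrt N}\Big).$$

The central limit theorem gives $\lambda_0=m+O(\sqrt m)$. Stirling's formula then gives $p_*:=p_{\lambda_1}(m)\asymp m^{-1/2}$. We also have
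$$p_\lambda(m-1)=\frac m\lambda\,p_\lambda(m),\qquad\partial_\lambda\log p_\lambda(m)=\frac m\lambda-1 .$$
Hence $p_\lambda(m-1)/p_*=1+O(m^{-1/2})$ uniformly on $[\lambda_0,\lambda_1]$. For large $m$ it follows that $\lambda_j/m\in[1/2,2]$ and
$$v_*:=\frac{\alpha-F(\lambda_1)}{p_*}\in[h/2,\,2h]\subset(0,\beta).$$

*Divergence and membership.* The pair $(X,Y)$ is a fixed function of $(\xi,Y)$. The Poisson divergence therefore gives
$$\mathrm{KL}(P_1\|P_0)\le\frac{(h/m)^2}{\lambda_0/m}\le\frac1N .$$
The margins are continuous, the correlation is at most $3^{-1/2}$, and each standardized moment is bounded uniformly in $m,N,\varepsilon$. Thus both laws lie in $\mathcal P_r$ for $K\ge K_0(r)$.

*Regularity.* Since $T$ is normal, (R2) holds. With $x$ the $\alpha$-quantile of $S$, the derivative $\partial_vC(\alpha,v)=\mathbb P(\Pi\le x-\varepsilon q(v))$ is nonincreasing in $v$. Proposition 2.3(4) gives (R1).

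*Separation.* Fix $m$ and $N$, and let $\varepsilon\downarrow0$. Under $P_0$, the indicator of $\{S\le m-1/2\}$ converges almost surely to that of $\{\Pi<m\}$. Under $P_1$, the indicator of $\{S\le m+\varepsilon q(v_*)\}$ converges almost surely to that of
$$\{\Pi<m\}\cup\{\Pi=m,\ T\le q(v_*)\}.$$
Both limiting events have probability $\alpha$. Since copulas are Lipschitz, we obtain, uniformly in $v$,
$$C_0(\alpha,v)\to\alpha v,\qquad C_1(\alpha,v)\to\alpha v+p_*\big(\min(v_*,v)-v_*v\big).$$
Hence $\omega_0\to\beta$ and
$$\Gamma\to p_*v_*(1-\beta)\asymp h/\sqrt m\asymp\ell .$$
A sufficiently small $\varepsilon>0$ gives $\Gamma\gtrsim\ell$. Since $\mathcal P_r^{\rm den}\subset\mathcal P_r$, both lower bounds follow. ∎

### 7.4 Proof of the upper bounds in Theorem 5.1

By Proposition 2.3, it suffices to bound $\mathbb E\,d(\hat P^{*m},P^{*m})$. This quantity is unchanged by standardization, so we take $P$ standardized. We may assume $2<r\le4$, because for larger $r$ the classes shrink while $s$ stays the same.

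Let $\phi$ and $\hat\phi$ be the characteristic functions of $P$ and $\hat P$. We write $Pf$ for $\int f\,dP$.

#### 7.4.1 Characteristic functions

**Lemma 7.1.** *Let $P\in\mathcal P_r$ be standardized. There are constants $c_0,c_1>0$ and $c_2\in(0,1)$, depending only on $r$ and $K$, with the following properties.*

1. *For $|u|\le c_0$, $|\phi(u)|\le e^{-c_1|u|^2}$. On an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim1/N$, the same holds for $\hat\phi$ at all such $u$.*
2. *Each margin of $P^{*k}$ gives mass $\lesssim(1+h)/\sqrt k$ to any interval of length $h$.*
3. *If $P\in\mathcal P_r^{\rm den}$, then $|\phi(u)|\le c_2$ for $|u|>c_0$. The integrals of $|\phi|^2$ over the plane and over axis-parallel lines are $\lesssim1$. The marginal densities of $P^{*k}$ are $\lesssim k^{-1/2}$.*

*Proof.* 1. Define
$$A(Q)=\iint(z-z')(z-z')^\top\mathbf 1\{|z-z'|\le R\}\,Q(dz)Q(dz').$$
Without truncation, $A(P)$ would have smallest eigenvalue at least $2/K$. Truncation costs at most $2^rKR^{2-r}$, and we choose $R$ so that this is at most $1/K$.

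The matrix $A(\hat P)$ is a V-statistic with bounded kernel, so its mean squared distance from $A(P)$ is $\lesssim1/N$. Let $\Omega$ be the event that its smallest eigenvalue is at least $1/(2K)$. Then $\mathbb P(\Omega^c)\lesssim1/N$.

Since $1-\cos y\ge y^2/4$ for $|y|\le1$, on $\Omega$ we have
$$1-|\hat\phi(u)|^2\ge\tfrac14u^\top A(\hat P)u\ge\frac{|u|^2}{8K}\qquad\text{for }|u|\le c_0:=1/R .$$
The same calculation applies to $\phi$.

2\. Apply (F2) and part 1 to intervals of length $1/c_0$, and cover the given interval by these.

3\. Write $|\phi(u)|=\mathbb E\cos(u\cdot Z-\vartheta)$ for a suitable $\vartheta$. The disc $|z|\le2$ has probability at least $1/2$. For $\epsilon\le1$, consider the part of this disc where $u\cdot z-\vartheta$ is within $\epsilon$ of $2\pi\mathbb Z$. It is covered by at most $|u|+2$ strips of width $2\epsilon/|u|$, so its probability is at most $8K\epsilon(1+2/c_0)$. Choose $\epsilon$ to make this at most $1/4$. Then $|\phi(u)|\le1-(1-\cos\epsilon)/4$.

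Plancherel's theorem bounds the integral over the plane. It also bounds the line integrals, because $\phi(\cdot,u_2)$ is the Fourier transform of a function dominated by the density of $X$, and similarly for $\phi(u_1,\cdot)$.

Finally, $\int|\phi(y,0)|^k\,dy\lesssim k^{-1/2}+c_2^{k-2}\lesssim k^{-1/2}$ for $k\ge2$, and likewise on the other axis. Fourier inversion gives the bound on the marginal densities. The case $k=1$ holds by assumption. ∎

#### 7.4.2 A smoothing inequality

Call $g:\mathbb R^2\to[0,\infty)$ *admissible* if its supremum, its integral over the plane, and its integrals over all axis-parallel lines are $\lesssim1$.

The next lemma is a version in expectation of classical smoothing arguments (Sadikova, 1966; Bhattacharya and Ranga Rao, 1976). The factor $1+|t|$ will absorb the cost of centring at high frequencies.

**Lemma 7.2.** *Let $\mu$ be a law and $\mu'$ a random law on $\mathbb R^2$, both with finite means. Let $\Delta$ be the Fourier transform of $\mu'-\mu$, let $\Omega$ be an event, and let $\Lambda\gtrsim1$. Suppose that:*

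- *each margin of $\mu$ gives mass $\lesssim\epsilon$ to every interval of length $1/\Lambda$;*
- *for some admissible $g$, $\ \mathbb E[\mathbf 1_\Omega(|\Delta(t)|+|\nabla\Delta(t)|)]\lesssim\epsilon(1+|t|)g(t)$ on $[-\Lambda,\Lambda]^2$.*

*Then $\mathbb E[\mathbf 1_\Omega\|\mu'-\mu\|]\lesssim\epsilon$.*

*Proof.* Let $W$ have independent coordinates with density proportional to $(\sin(x/4)/x)^4$. Their characteristic function $\chi$ is $C^1$ and vanishes outside $[-1,1]$. Let $\nu$ be $\mu'-\mu$ convolved with the law of $W/\Lambda$.

Choose $h$ with $\mathbb P(W\in[-h,h]^2)=3/4$, and put $w=(h,h)/\Lambda$. Let $H,H'$ be the distribution functions of $\mu,\mu'$, and put $\eta=\|\mu'-\mu\|$. Monotonicity gives
$$\nu((-\infty,x+w])\ge\tfrac34\big(H'(x)-H(x+2w)\big)-\tfrac14\eta,$$
$$\nu((-\infty,x-w])\le\tfrac34\big(H'(x)-H(x-2w)\big)+\tfrac14\eta .$$
By the first hypothesis, $|H(x\pm2w)-H(x)|\lesssim\epsilon$. Hence $\eta\le2\|\nu\|+O(\epsilon)$.

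The Fourier transform of $\nu$ is $\psi(t)=\Delta(t)\chi(t_1/\Lambda)\chi(t_2/\Lambda)$. Put
$$\psi_0(t)=\psi(t)-\psi(t_1,0)e^{-t_2^2/2}-\psi(0,t_2)e^{-t_1^2/2}.$$
Each subtracted term is the transform of the product of a margin of $\nu$ with a standard normal law. Since $\psi(0)=0$, the function $\psi_0$ vanishes on both axes. The inversion formulas for rectangles and intervals give
$$\|\nu\|\le\int_{\mathbb R^2}\frac{|\psi_0(t)|}{|t_1t_2|}\,dt+\int_{\mathbb R}\frac{|\psi(y,0)|+|\psi(0,y)|}{|y|}\,dy.\tag{2}$$

On the whole plane, both $\psi$ and $\psi_0$ satisfy the bound assumed for $\Delta$, with $g$ replaced by the admissible function
$$g_0(t)=g(t)+g(t_1,0)e^{-|t_2|}+g(0,t_2)e^{-|t_1|}.$$
Multiply (2) by $\mathbf 1_\Omega$ and take expectations. We split the first integral into regions.

- If $|t_1|,|t_2|>1$, the expected integrand is $\lesssim\epsilon g_0(t)$.
- If $|t_2|\le1<|t_1|$, integrating the gradient from the axis bounds it by a constant times $\epsilon\int_0^1g_0(t_1,yt_2)\,dy$. The case $|t_1|\le1<|t_2|$ is symmetric.
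- If $|t_1|,|t_2|\le1$, integrating from the nearer axis bounds it by a constant times $\epsilon\min(|t_1|,|t_2|)/|t_1t_2|\le\epsilon|t_1t_2|^{-1/2}$.

Each region contributes $\lesssim\epsilon$. In the second integral, the expected integrand is $\lesssim\epsilon$ for $|y|\le1$, by the gradient bound and $\psi(0)=0$. For $|y|>1$ it is $\lesssim\epsilon\big(g_0(y,0)+g_0(0,y)\big)$. ∎

#### 7.4.3 Short horizons

We first show that
$$\mathbb E\|\hat P^{*m}-P^{*m}\|\lesssim\sqrt{m/N}\qquad\text{for }m\le\sqrt N.\tag{3}$$

Given the data, $\hat P^{*m}$ is the law of $Z_{I_1}+\dots+Z_{I_m}$ for independent uniform indices $I_l$. Condition on the pattern of ties among these indices. Suppose it has $k$ groups, of sizes $w_1,\dots,w_k$.

The conditional law $U$ is the average of the point masses at $\sum_lw_lZ_{i_l}$ over all $k$-tuples of distinct indices. Let $Q$ be the unconditional law of $\sum_lw_lZ_l$. As in Hoeffding (1963), $U$ is an average, over permutations of the sample, of empirical laws of $\lfloor N/k\rfloor$ independent draws from $Q$. By (F1), $\mathbb E\|U-Q\|\lesssim\sqrt{m/N}$.

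Put $j=m-k$. At least $m-2j$ of the groups are singletons. If $1\le j\le m/4$, each of $Q$ and $P^{*m}$ is therefore the convolution of $P^{*(m-2j)}$ with a law whose first absolute moment is at most $2\sqrt2\,j$. Lemma 7.1(2) gives
$$\|Q-P^{*m}\|\lesssim j/\sqrt m .$$
This bound is trivial when $j=0$ or $j>m/4$.

The number $j$ is at most the number of tied pairs of indices, so $\mathbb Ej\le m^2/N$. Averaging over patterns bounds the left side of (3) by a constant times $\sqrt{m/N}+m^{3/2}/N$. For $m\le\sqrt N$, this proves (3).

Together with $d\le1$, (3) settles both upper bounds for $m<6$. From now on, $m\ge6$.

#### 7.4.4 Low frequencies

Let $\bar Z$ be the sample mean, and put
$$\tilde\phi(u)=e^{-iu\cdot\bar Z}\hat\phi(u),\qquad D=\tilde\phi-\phi,\qquad M=\max(|\phi|,|\hat\phi|).$$
Write $u=t/\sqrt m$. Let $\mu$ and $\mu'$ be the laws with characteristic functions $t\mapsto\phi(u)^m$ and $t\mapsto\tilde\phi(u)^m$. Then $d(\hat P^{*m},P^{*m})\le\|\mu'-\mu\|$.

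The difference $\Delta(t)=\tilde\phi(u)^m-\phi(u)^m$ has gradient
$$\sqrt m\,\big[\tilde\phi^{\,m-1}\nabla D+(\tilde\phi^{\,m-1}-\phi^{m-1})\nabla\phi\big](u).$$
Therefore
$$|\Delta(t)|+|\nabla\Delta(t)|\le M^{m-2}\Big(m|D|+\sqrt m\,|\nabla D|+m^{3/2}|\nabla\phi|\,|D|\Big),\tag{4}$$
where the right side is evaluated at $u$.

Put $f_u(z)=z(e^{iu\cdot z}-1)$. Since $P$ is standardized, $\nabla\phi=iPf_u$ and $|\nabla\phi(u)|\le2\min(1,|u|)$. Moreover,
$$\nabla\tilde\phi=ie^{-iu\cdot\bar Z}\big(\hat Pf_u+\bar Z(1-\hat\phi)\big).$$
It follows that
$$|\nabla D(u)|\le|(\hat P-P)f_u|+|\bar Z|\,|1-\hat\phi(u)|+2|u|\,|\bar Z| .\tag{5}$$
Since $|1-\hat\phi(u)|\le|u|\hat P|z|$, the Cauchy–Schwarz inequality shows that the last two terms have expectation $\lesssim|u|/\sqrt N$.

For the first term, note that $|f_u|^2\le4|u|^{r-2}|z|^r$ and $|f_u|^{r/2}\le|u|^{r/2}|z|^r$. The variance bound, and (F3) with $p=r/2$ applied to each real component, give
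$$\mathbb E|(\hat P-P)f_u|\lesssim\min\big(|u|^{r/2-1}N^{-1/2},\ |u|N^{2/r-1}\big).$$
Now $s=\min(m^{1-r/4}N^{-1/2},N^{2/r-1})\ge N^{-1/2}$. Thus
$$\sqrt m\,\mathbb E|\nabla D(u)|\lesssim(1+|t|)s,\qquad m\,\mathbb E|D(u)|\lesssim(1+|t|)^2s .$$
The second bound follows by integrating the first along the segment from the origin, where $D$ vanishes.

On $\Omega$, and for $|u|\le c_0$, Lemma 7.1 gives $M^{m-2}\le e^{-c_1|t|^2/2}$. Also $\sqrt m\,|\nabla\phi(u)|\le2|t|$. Substituting in (4),
$$\mathbb E[\mathbf 1_\Omega(|\Delta(t)|+|\nabla\Delta(t)|)]\lesssim s(1+|t|)^3e^{-c_1|t|^2/2}\lesssim se^{-|t|}\qquad\text{for }|t|\le c_0\sqrt m.\tag{6}$$

Apply Lemma 7.2 with $\Lambda=c_0\sqrt m/2$ and $\epsilon=s+m^{-1/2}$. Its first hypothesis holds by Lemma 7.1(2). Since $\mathbb P(\Omega^c)\lesssim s$, we obtain
$$\mathbb E\,d(\hat P^{*m},P^{*m})\lesssim s+m^{-1/2}.\tag{7}$$
Using (3) for $m\le\sqrt N$ and (7) otherwise gives the bound $s+\ell$ on $\mathcal P_r$.

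#### 7.4.5 High frequencies under a density bound

Let $P\in\mathcal P_r^{\rm den}$. If $m\ge N$, then (7) already gives the bound $s$. Assume therefore that $6\le m<N$.

Fix $|u|>c_0$ and put $\zeta=|\hat\phi(u)-\phi(u)|$. Hoeffding's inequality gives $\mathbb P(\zeta>x)\le4e^{-Nx^2/4}$, so $\mathbb E\zeta^8\lesssim N^{-4}$. With $c_3=(1+c_2)/2<1$,
$$M^{m-2}\le\mathbf 1\{\zeta>c_3-c_2\}+c_3^{m-6}(|\phi(u)|+\zeta)^4 .$$
Since $m<N$, it follows that
$$\big(\mathbb EM^{2(m-2)}\big)^{1/2}\lesssim e^{-cN}+c_3^m\big(|\phi(u)|^2+N^{-2}\big)\lesssim m^{-5/2}\big(|\phi(u)|^2+N^{-2}\big).$$

We also have $|D|\le\zeta+|u||\bar Z|$, $|f_u|\le2|z|$ and $|1-\hat\phi|\le2$. By (5), the bracket in (4) thus has $L^2$ norm $\lesssim m^{3/2}(1+|u|)N^{-1/2}$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big(|\Delta(t)|+|\nabla\Delta(t)|\big)\lesssim\frac{1+|t|}{\sqrt N}\cdot\frac{|\phi(t/\sqrt m)|^2+N^{-2}}m\qquad\text{for }|t|>c_0\sqrt m .$$

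Combine this with (6). The second hypothesis of Lemma 7.2 then holds with $\Lambda=\sqrt N$, $\epsilon=s$ and
$$g(t)=e^{-|t|}+m^{-1}|\phi(t/\sqrt m)|^2+N^{-2}\mathbf 1\{t\in[-\Lambda,\Lambda]^2\}.$$
By Lemma 7.1(3), $g$ is admissible. By the same lemma, $\mu$ has bounded marginal densities, so the first hypothesis holds as well. Hence $\mathbb E\,d(\hat P^{*m},P^{*m})\lesssim s$. ∎

### 7.5 Proof of Proposition 5.2

1\. Let $\hat Q$ be the empirical law of the block sums, let $\hat C$ be its copula, and put $\eta=\|\hat Q-P^{*m}\|$. There are almost surely no ties. The empirical beta copula at $(u,v)$ is then the average of $\hat C(B/n,B'/n)$ over independent $B\sim\mathrm{Bin}(n,u)$ and $B'\sim\mathrm{Bin}(n,v)$.

By Proposition 2.3(1) and the Lipschitz property of $C$, this average is within $3\eta+n^{-1/2}$ of $C(u,v)$. The proof of Proposition 2.3(2) now bounds the errors in $\iota$ and $\delta$ by a constant times $\eta+n^{-1/2}$. Apply (F1).

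2\. Take normal laws with standard margins and correlations $0$ and $\rho=1/(2\sqrt n)$. Their convolutions satisfy (R2), and they satisfy (R1) by Proposition 2.3(4). The laws of the $n$ block sums have divergence $-\frac n2\log(1-\rho^2)\le1$.

The derivative of the Gaussian copula at $(\alpha,\beta)$ with respect to the correlation is the bivariate normal density at $(\Phi^{-1}(\alpha),\Phi^{-1}(\beta))$. This is $\gtrsim1$ for correlations in $[0,1/2]$. Hence $\Gamma\gtrsim n^{-1/2}$, and (F5) applies as in Section 7.3.

3\. The upper bound is part 1. The lower bound is Section 7.3.1 with $r=2$, where $s=\sqrt{m/N}\asymp n^{-1/2}$. ∎

### 7.6 Proof of Theorem 5.3

The estimator below is invariant to location and scale, so we take $P$ standardized. Let $\Sigma$ be its covariance matrix and $\rho$ its correlation.

For an i.i.d. sequence with law $P$, put $V_i=Z_{2i-1}-Z_{2i}$. With $\operatorname{sg}(x,y)=\operatorname{sign}(xy)$, Kendall's tau is $\tau_m=\mathbb E\operatorname{sg}(V_1+\dots+V_m)$. Define
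$$U_k=2^{-k}\sum_{e\in\{-1,1\}^k}\operatorname{sg}\Big(\sum_{i\le k}e_iV_i\Big).$$
The $V_i$ are independent and symmetric, so $\mathbb EU_k=\tau_k$. With $\tau_\infty=\frac2\pi\arcsin\rho$, we claim that
$$\mathbb E(U_k-\tau_\infty)^2\lesssim1/k .\tag{8}$$

Put $\hat\Sigma=k^{-1}\sum_{i\le k}V_iV_i^\top$, and let $\eta$ be the operator norm of $\hat\Sigma-2\Sigma$. The fourth moment bound gives $\mathbb E\eta^2\lesssim1/k$. In particular, the event $\eta>1/K$ contributes $\lesssim1/k$ to (8).

On the event $\eta\le1/K$, the eigenvalues of $\hat\Sigma$ lie in $[1/K,5]$. Let $\hat\rho$ be the correlation of $\hat\Sigma$. Under a centred normal law with this correlation, $\operatorname{sg}$ has mean $\frac2\pi\arcsin\hat\rho$, which is $\tau_\infty+O(\eta)$.

Conditionally on the $V_i$, apply (F4) to the vectors $e_i(k\hat\Sigma)^{-1/2}V_i$, with independent uniform signs $e_i$, and to the images of the four open quadrants. Since also $|U_k|\le1$, this gives
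$$|U_k-\tau_\infty|\lesssim\eta+\sum_{i\le k}y_i,\qquad y_i=\min\big(1,\,k^{-3/2}|V_i|^3\big).$$
Now $\mathbb Ey_i\lesssim k^{-3/2}$ and $\mathbb Ey_i^2\le k^{-2}\mathbb E|V_i|^4$. Hence
$$\mathbb E\Big(\sum_{i\le k}y_i\Big)^2\le(k\,\mathbb Ey_1)^2+k\,\mathbb Ey_1^2\lesssim1/k,$$
which proves (8).

If $2m\le N$, let $\hat\tau$ be the average of $U_m$ over $\lfloor N/(2m)\rfloor$ disjoint blocks. It is unbiased, and by (8) its variance is $\lesssim1/N$.

If $2m>N\ge2$, let $\hat\tau=U_k$ with $k=\lfloor N/2\rfloor$. Applying (8) at $k$ and at $m$ gives
$$\mathbb E|\hat\tau-\tau_m|\le\mathbb E|U_k-\tau_\infty|+|\tau_m-\tau_\infty|\lesssim N^{-1/2}.$$
For $N=1$, take $\hat\tau=0$. ∎
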